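# Budget Constrained Connected Medians on Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Budget Constrained Connected Median Problem*, the edges of a graph carry construction costs and unrelated service lengths. One looks for a cheapest tree whose total distance to the vertices is within a given budget. Konjevod, Krumke and Marathe gave an approximation scheme for input graphs that are trees, and a polylogarithmic bicriteria approximation in general.

We show that on graphs excluding any fixed minor, a tree that respects the budget exactly and costs at most $1+\epsilon$ times the optimum can be found in deterministic quasi-polynomial time, for every fixed $\epsilon>0$. The result allows asymmetric weights and arbitrary nondecreasing penalties on the distances. For symmetric costs it also holds for tours. Unless NP has quasi-polynomial algorithms, the class of all graphs is the only minor-closed class on which the tree problem has no such scheme.

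## 1. Introduction and Overview

A carrier that lays an optical backbone pays for digging along streets. Its customers care about how far their traffic travels on existing lines before it reaches the fiber. Both quantities are defined on the same street map, but they need not be related.

Konjevod, Krumke and Marathe [21] modeled this by a graph with edge costs $c$, edge lengths $d$ and a budget $B$. Their *Budget Constrained Connected Median Problem* (BCCMED) asks for a tree of least cost such that the $d$-distances from the tree to the vertices add up to at most $B$. When the input graph is a tree, they come within $1+\epsilon$ of the optimum and keep the budget. On general graphs they lose a polylogarithmic factor and exceed the budget slightly. This leaves open what happens on planar and other sparse networks. We prove that the guarantee for trees can be had, in quasi-polynomial time, whenever a fixed minor is excluded.

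The difficulty is that a single separator has to respect both weight functions. A path that is cheap for $c$ can be bought, and any client whose service path crosses it can then be served there. However, cheap paths alone need not separate the graph. A shortest path for $d$ may be far too expensive to buy. It is nevertheless harmless if it starts at a bought vertex and only a small part of the optimal tree is closer to its far end.

We construct a forest with $m$ trees in which each path from a root consists of a part of the first kind followed by a part of the second kind. Together with a constant number of vertices, $O(\sqrt m)$ of these paths form a balanced separator. Up to logarithmic factors, each path adds a $1/m$ fraction to the cost, and no client's service distance increases.

Section 2 defines the problems, and Section 3 states the results and compares them with earlier work. Section 4 contains hardness results. The separators are developed in Section 5. Sections 6 and 7 give the schemes for trees and for tours.

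## 2. Problem Definition and Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n\ge 2$ vertices. Every edge gives rise to two opposite arcs. For $S\subseteq V$, we write $\operatorname{dist}(S,w)$ for the least $d$-length of a directed path from $S$ to $w$.

**Definition 1** (BCCMED [21]). Given $G$, costs $c$ and lengths $d$ on the edges, both nonnegative integers, and a budget $B$, find a subtree $T$ of least cost $c(T)$ with $\sum_{w\in V}\operatorname{dist}(V(T),w)\le B$.

**Definition 2** (Generalized BCCMED). Each *arc* has a cost in $\mathbb Z_{\ge0}\cup\{\infty\}$ and a length in $\mathbb Z_{\ge 0}$. We are given a root $r$ and a finite budget $B$. Each vertex $w$ has a nondecreasing penalty $\varphi_w:\mathbb Z_{\ge0}\to\mathbb Q_{\ge0}\cup\{\infty\}$ that can be evaluated in polynomial time. An out-tree $T$ of finite cost rooted at $r$ is feasible if
$$\sum_{w\in V}\varphi_w(\operatorname{dist}(V(T),w))\le B .$$
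The task is to find a feasible tree of least cost. In the *tour version*, opposite arcs have equal costs, and $T$ is a closed walk through $r$ that pays for each traversal of an edge.

BCCMED reduces to the generalized problem by taking $\varphi_w(x)=x$ and trying every root. In the tree version, a vertex cost can be modeled by adding it to all arcs entering the vertex.

**Definition 3** (Performance). An algorithm has *performance* $(\alpha,\beta)$ if, on every feasible instance, its solution has total penalty at most $\alpha B$ and cost at most $\beta\cdot\mathrm{OPT}$. Here OPT is the optimum for budget $B$.

QP denotes the class of problems solvable in time $2^{(\log N)^{O(1)}}$ on inputs of size $N$. A *quasi-polynomial approximation scheme* (QPAS) has performance $(1,1+\epsilon)$ and such a running time for every fixed $\epsilon>0$. A *fully polynomial* scheme (FPAS) has the same performance in time polynomial in $N$ and $1/\epsilon$.

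In a rooted forest, the *root path* of $v$ is the path from the root of its tree to $v$. Every vertex counts as its own ancestor and descendant.

## 3. Summary of Results and Related Work

Our main results are the following. Fix $h$, and suppose that $G$ has no $K_h$ minor.

1. For $0<\epsilon\le1$, generalized BCCMED has a deterministic algorithm with performance $(1,1+\epsilon)$. Its running time is $\exp(O_h(\epsilon^{-2}\log^8(n/\epsilon)))$ times a polynomial in the input size (Theorem 12).
2. The same holds for the tour version (Theorem 14).

Simple reductions show where these results stop. Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$.

1. On planar graphs BCCMED has no FPAS, and the error cannot be moved from the cost to the budget (Theorem 4).
2. If only designated vertices of the tree may serve clients, no constant performance is possible even on planar graphs (Theorem 5).
3. BCCMED has a QPAS on a minor-closed class if and only if the class omits some graph (Corollary 13).

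We do not obtain polynomial running time. Whether that is possible remains open, even on planar graphs.

### 3.1. Relationship to the Traveling Purchaser and covering problems

Regard every vertex $v$ as a market that sells product $w$ at price $\varphi_w(\operatorname{dist}(v,w))$. The tour version is then the budgeted Traveling Purchaser Problem of Ravi and Salman [26]. For prices of this form on minor-free graphs, we replace their polylogarithmic bicriteria guarantee by a QPAS. Some restriction on the prices is needed, since arbitrary prices on a star encode set cover.

Penalties that jump from $0$ to $\infty$ prescribe a service radius for each client. This gives the service-constrained tree problem [23] and the covering salesman problem [10], and our schemes keep every radius exactly. The directed Steiner tree problem is the case of positive lengths and radius zero at the terminals. Giving length zero to the edges inside groups yields the group Steiner problem for pairwise disjoint connected groups, also with a quota on the weight of the groups reached.

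### 3.2. Related Work

The algorithm of [21] for general graphs has performance $(1+\epsilon,(1+1/\epsilon)O(\log^3n\log\log n))$ and goes through the group Steiner problem. That problem is polylogarithmically hard [20], and Hajiaghayi and Yun [19] recently obtained ratio $O(\log n\log k)$ for $k$ groups.

The decrease in service distance is a monotone submodular function of the vertex set of the tree. Polymatroid Steiner algorithms for general graphs [6] and planar digraphs [7] can therefore keep the budget, with ratios polylogarithmic in $n$ and the total distance. For planar BCCMED with unrelated weights, we know of no published guarantee better than polylogarithmic, even in quasi-polynomial time and with a violated budget.

On planar graphs, polynomial-time schemes are known for Steiner tree [5], for group Steiner tree when the groups lie on faces [4], and for connected domination [9]. Cohen-Addad [8] gave a QPAS for Steiner tree on minor-free graphs. Embeddings into graphs of small treewidth [14, 22] treat one metric and distort it. For instance, the scheme of Filtser and Le [14] for distance domination on minor-free graphs enlarges the radius.

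The closest work in technique is by Marx and Pilipczuk [24], who introduced Voronoi separators for planar facility location, and by Pilipczuk, van Leeuwen and Wiese [25]. The latter combine these separators with sampling and the recursion of Adamaszek and Wiese [2] to obtain a QPAS for weighted distance domination on planar graphs. Neither paper requires the chosen objects to be connected to each other. Our sampling step and our enumeration of separators follow [25].

Several other ingredients are borrowed. Separators are bought in [9] and in the $O(\log k)$-approximation of Friggstad and Mousavi [15] for planar directed Steiner tree. Lemma 7 adapts an argument of Eppstein [12], vortices are handled as by Grohe [18], and path separators for minor-free graphs originate with Abraham and Gavoille [1]. The ball growing in Lemma 11 is that of Garg, Vazirani and Yannakakis [17]. What we add is a forest that follows first $c$ and then $d$, and a way of cutting a connected solution along it that preserves every client's service.

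## 4. Hardness Results

**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, BCCMED has no FPAS on planar graphs. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, it has no quasi-polynomial algorithm with performance $(\alpha,1)$ on planar graphs, for any constant $\alpha\ge1$.*

*Proof.* Steiner tree is NP-hard on planar graphs with unit costs [16]. Take an instance with $n$ vertices and at least two terminals, and put $c=d=1$ on its edges. Attach $\lceil\alpha n^2\rceil+1$ leaves to each terminal by edges of cost $1$ and length $0$. Let $B=n^2$.

Every Steiner tree meets the budget. Conversely, a tree with total distance at most $\alpha B$ has distance zero from every terminal. Since it is connected, it contains all terminals. Thus performance $(\alpha,1)$ gives an optimal Steiner tree, and so does performance $(1,1+1/n)$. $\square$

Part (ii) of the next theorem shows that it matters that every vertex of the tree may serve. Hardness on general graphs goes back to [21, 23]; we include part (i) because the same construction gives it.

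**Theorem 5.** *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm has constant performance $(\alpha,\beta)$ for*

*(i) BCCMED on general graphs, or*

*(ii) the variant on planar graphs in which distances are measured only from those vertices of the tree that belong to a given set of sites.*

*Proof.* Under this assumption set cover has no constant-factor quasi-polynomial approximation [13]. Let $S_1,\dots,S_q$ be nonempty sets with union $\{1,\dots,p\}$. Take the $q\times p$ grid. Row edges have cost $0$ and length $1$, and column edges have cost $q+1$ and length $0$. Join a new vertex $r$ to the first vertex of each row by an edge of cost and length $1$. The sites are $r$ and the vertices $(i,u)$ with $u\in S_i$. Put $B=0$.

The graph is planar. A tree is feasible exactly if it contains $r$ and a site in every column. A cover by $t$ sets gives such a tree of cost $t$. A feasible tree of cost $t\le q$ uses no column edge, so the $t$ rows that it enters form a cover. This proves (ii).

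For (i), keep only the sites, and join consecutive sites in each row and each column by edges with the same weights. Join $r$ to the first site of each row. The same argument applies. $\square$

## 5. Separators on Graphs with an Excluded Minor

We first recall the structure theorem, in the form used for example in [11]. The *torso* of a bag in a tree decomposition is the subgraph induced by the bag, with its intersection with each adjacent bag completed to a clique.

**Theorem 6** (Robertson and Seymour [27]). *For every $h$ there is a $t$ such that every $K_h$-minor-free graph has a tree decomposition in which each torso $H$ has the following form. There is a set $A$ of at most $t$ vertices with $H-A=H_0\cup H_1\cup\dots\cup H_p$ and $p\le t$, where:*

1. *$H_0$ is embedded in a surface of Euler genus at most $t$.*
2. *The vortices $H_1,\dots,H_p$ are pairwise disjoint and are associated with pairwise disjoint closed discs in the surface.*
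3. *The disc of $H_i$ meets $H_0$ exactly in $V(H_0)\cap V(H_i)$. These boundary vertices $x_1,\dots,x_q$ lie in this order on the boundary of the disc, and $H_i$ has a path decomposition $(W_1,\dots,W_q)$ of width at most $t$ with $x_j\in W_j$.* $\square$

We also use the fact that a graph with $m$ vertices and a fixed excluded minor has treewidth $O(\sqrt m)$ [3].

**Lemma 7.** *Let $J$ have Euler genus at most $g$, and let $\Psi$ be a rooted spanning forest of $J$ with $m\ge1$ trees. Then $J$ has a tree decomposition in which every bag is a union of $O_g(\sqrt m)$ root paths.*

*Proof.* We may assume that $J$ has at least three vertices. By adding edges, with loops and parallel edges allowed, we may assume that $J$ is connected and cellularly embedded with triangular faces in a surface of Euler genus $g'\le g$.

Let $J^*$ be the dual graph without the duals of the edges of $\Psi$. It is connected, because a forest does not separate the surface. Euler's formula gives
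$$|E(J^*)|-|V(J^*)|=m+g'-2.$$
Repeatedly delete vertices of degree one and suppress vertices of degree two. This preserves the difference, and leaves either one vertex or a multigraph of minimum degree at least three with at most $2(m+g)$ vertices. That graph has Euler genus at most $g$, and hence treewidth $O_g(\sqrt m)$. Undoing the reductions cannot raise the treewidth above the maximum of this value and $2$.

Take such a tree decomposition of $J^*$, and replace each face in each bag by the root paths of its three corners. Every edge of $J$ then lies in a bag.

A vertex $v$ appears in a bag exactly if the bag contained a face with a corner in the subtree $\Psi_v$ below $v$. Walk around the boundary of a thin neighborhood of $\Psi_v$. This closed walk visits exactly those faces. The only edge of $\Psi$ that it crosses is the edge from $v$ to its parent, if there is one, and it crosses that edge once. The faces therefore form a connected set in $J^*$, so the bags containing $v$ form a subtree. $\square$

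In a graph with nonnegative edge weights, the *load* of a vertex set is the total weight of the edges with at least one end in it. Every tree decomposition has a *central* bag, whose removal leaves only components with load at most half the total weight. To find one, assign each edge to a bag containing it and take a weighted centroid of the decomposition tree.

**Theorem 8.** *For every $h$ there is a $\kappa\ge1$ with the following property. Let $G$ be $K_h$-minor-free with nonnegative edge weights of total $\omega$. Then there is a set $A$ of at most $\kappa$ vertices for which the following holds.*

*Let $\Phi$ be any rooted forest in $G-A$ with $m$ trees, whose vertex set is a union of components of $G-A$. Then there is a union $X$ of at most $\kappa\sqrt m$ root paths such that every component of $G[V(\Phi)]-X$ has load at most $\omega/2$ in $G$.*

*Proof.* Let $M$ be a central bag of the decomposition in Theorem 6. Let $H$ be its torso, and let $A\subseteq M$ be the set given by that theorem. The neighbors of any component of $G-M$ form a clique in $H$. Put $M'=M\cap V(\Phi)$. If $M'$ is empty, take $X=\emptyset$.

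*Moving the forest into the torso.* Make each $v\in M'$ a child of its nearest proper $\Phi$-ancestor in $M$, if it has one. The two are adjacent in $H$. If several vertices of $M'$ in one tree have no such ancestor, they are all neighbors of the component of $G-M$ that contains the root. They are then pairwise adjacent in $H$, and we make one of them the parent of the others. This gives a rooted spanning forest $\Phi'$ of $H[M']$ with at most $m$ trees. Each of its root paths is covered by two root paths of $\Phi$.

*The vortices.* Delete from $H_0$ all vertices that are neither in $M'$ nor boundary vertices. Inside each disc, join consecutive boundary vertices and add a hub adjacent to all of them. The resulting graph $J$ has Euler genus at most $t$.

Define a rooted spanning forest $\Psi$ of $J$ as follows. The hubs are roots, and each boundary vertex is a child of its hub. Every other vertex keeps its $\Phi'$-parent, if it has one; the edge to the parent is in $H_0$, since the vertex belongs to no vortex. The forest $\Psi$ has at most $m+t$ trees. Each of its root paths consists of at most one hub, at most one boundary vertex, and part of a root path of $\Phi'$.

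Apply Lemma 7 to $J$ and $\Psi$, and add $W_j$ to every bag that contains $x_j$. This is a tree decomposition of the union of $J$ and the vortices. Indeed, the indices $j$ for which $W_j$ contains a given vertex form an interval, and the corresponding $x_j$ form a path in $J$.

Restrict the bags to $M'$. Each bag received $O_h(\sqrt m)$ additional vertices, and each of those that remains lies on its own root path. We obtain a tree decomposition of $H[M']$ in which each bag is covered by $O_h(\sqrt m)$ root paths of $\Phi$.

*Choosing the bag.* Add $A$ to every bag. For each component $C$ of $G-M$ inside $V(\Phi)$, attach a leaf bag consisting of $C$, its neighbors and $A$ to a bag that contains these neighbors. This is a tree decomposition of $G[V(\Phi)\cup A]$, a graph that contains every edge with an end in $V(\Phi)$.

Take a central bag. If it is the leaf bag of some $C$, take the adjacent bag instead. Every component left by that bag is either $C$, whose load is at most $\omega/2$, or part of a component left by the leaf bag. Finally, let $X$ be the union of the root paths that cover the chosen bag outside $A$. $\square$

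We now use these separators to divide the clients. For the rest of this section, $G$ is $K_h$-minor-free and all lengths are positive. Fix a multiset $F$ of arcs with $c(F)\le k$, where $k>0$, and an integer $\mu\ge2$. Put $s=k/\mu$. Weight each edge by the total cost of the arcs of $F$ on it, and let $A$ be the set from Theorem 8. We write $\operatorname{dist}_A$ for distances in $G-A$.

A *piece* is a submultiset of $F$ together with a nonempty vertex set, its *interior*. The interior must be connected in $G-A$ and must contain an end of each arc of the piece. Distances from a piece are measured from its interior. The members of a family of pieces use disjoint parts of $F$, but their interiors may overlap. Fix one such family $\mathcal F$, and call its members *fragments*.

**Lemma 9.** *There is a sample $\mathcal F_0\subseteq\mathcal F$ of at most $\lceil\mu\ln n\rceil$ fragments with the following property. If $N\subseteq V\setminus A$ contains the interiors of the sampled fragments, then for every $v\notin A$ the family*
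$$\operatorname{Con}(v)=\{f\in\mathcal F:\operatorname{dist}_A(f,v)<\operatorname{dist}_A(N,v)\}$$
*has total cost at most $s$.*

*Proof.* For each $v\notin A$, sort the fragments at finite distance by $\operatorname{dist}_A(f,v)$. If their total cost is at most $s$, there is nothing to prove for $v$. Otherwise consider the shortest prefix of cost greater than $s$.

Draw $\lceil\mu\ln n\rceil$ fragments independently, with probabilities proportional to their costs. A given prefix is missed with probability less than $1/n$, so some sample meets all the prefixes. Every member of $\operatorname{Con}(v)$ strictly precedes the sampled member of the prefix for $v$. By the minimality of the prefix, these members cost at most $s$ in total. $\square$

Let $\Phi_0$ be a rooted forest in $G-A$ with $m$ trees, whose vertex set $N$ contains the interiors of the sampled fragments. Extend it to a forest $\Phi$ by adding a shortest path forest for $d$ from $N$ in $G-A$, with ties broken by a fixed rule. Then $\Phi$ spans the components of $G-A$ that meet $N$. The root path of a vertex $v$ consists of a *stem*, which is a root path of $\Phi_0$, followed by a *spoke*, which is a shortest path from $N$ to $v$ in $G-A$. The last vertex of the stem is the first vertex of the spoke.

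Theorem 8 gives vertices $v_1,\dots,v_b$ with $b\le\kappa\sqrt m$, whose root paths form a set $X$. Let $X_0$ be the vertex set of their stems. From now on, "stem" and "spoke" refer to these $b$ paths.

Number the components of $G-A-X$ in a fixed way. A *pivot* $i$ defines a partition $V=V_1\cup V_2\cup V_3$:

- $V_1$ consists of $A$, $X$ and the components before the $i$-th;
- $V_2$ is the $i$-th component, if it exists;
- $V_3$ consists of the remaining components.

This partition can be computed from $A$, $\Phi_0$, the vertices $v_1,\dots,v_b$ and the pivot, without knowing $F$.

**Lemma 10.** *Let $\mathcal P$ be a family of pieces whose interiors avoid $X_0$. Suppose that each is contained, with its arcs and its interior, in a fragment. Call a piece shared if its fragment is in some $\operatorname{Con}(v_i)$. Then the pivot can be chosen so that the following hold.*

*(a) The shared pieces cost at most $bs$ in total.*

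*(b) The interior of every other piece lies in one set $V_j$. For each $j$, the unshared pieces in $V_j$ cost at most $k/2$ in total.*

*(c) Let $S\subseteq V$ be nonempty. Let $R'$ contain $X_0$ and, for every $a\in A$, a vertex $z_a\in S$ with $\operatorname{dist}(z_a,a)=\operatorname{dist}(S,a)$. Suppose that the interiors of the pieces cover $S\setminus R'$. Let $S_j$ consist of $R'$, the interiors of the shared pieces, and the interiors of the unshared pieces in $V_j$. Then*
$$\operatorname{dist}(S_j,w)\le\operatorname{dist}(S,w)\qquad\text{for all }w\in V_j .$$

*Proof.* Part (a) follows from Lemma 9.

For (b), note that lengths are positive. So every vertex of the spoke to $v_i$, except the first, is closer to $v_i$ in $G-A$ than $N$ is. The interior of an unshared piece therefore avoids $X$ and lies in one component $C$ of $G-A-X$.

If $C\subseteq V(\Phi)$, the pieces in $C$ cost at most the load of $C$, which is at most $k/2$. Otherwise $C$ is a component of $G-A$ that misses $N$. Then $\operatorname{Con}(v)$ contains all fragments in $C$, for any $v\in C$, so these cost at most $s\le k/2$.

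Add up the costs of the unshared pieces component by component. Take as pivot the first index at which the sum exceeds $k/2$, or an index beyond the last component if this never happens. Since the total is at most $k$, this proves (b).

For (c), let $w\in V_j$, and let $Q$ be a shortest path from $S$ to $w$, starting at $x$. We may assume that
$$d(Q)<\operatorname{dist}(R',w).\tag{1}$$
Then $Q$ avoids $R'$. In particular, $x$ is in the interior of a piece. If that piece is shared we are done, so suppose that it is not.

The path $Q$ contains no $a\in A$, since otherwise $\operatorname{dist}(z_a,w)\le d(Q)$, contrary to (1). Suppose that $Q$ meets the spoke to $v_i$ in a vertex $y$. The spoke starts at a vertex $z\in X_0\subseteq R'$. By (1), the part of $Q$ from $x$ to $y$ is strictly shorter than the part of the spoke from $z$ to $y$. Following $Q$ to $y$ and then the spoke gives
$$\operatorname{dist}_A(x,v_i)<\operatorname{dist}_A(N,v_i).$$
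This makes the piece shared, a contradiction.

Hence $Q$ lies in one component of $G-A-X$. It follows that $x\in V_j$, and so $x\in S_j$. $\square$

## 6. Approximation Scheme on Graphs with an Excluded Minor

Let $G$ be $K_h$-minor-free and let $0<\epsilon\le1$. Constants in $O(\cdot)$ may depend on $h$.

We first normalize the weights. Replace every length $d(e)$ by $nd(e)+1$, and every penalty $\varphi_w(x)$ by $\varphi_w(\lfloor x/n\rfloor)$. A simple path has fewer than $n$ arcs, so the total penalty of every solution is unchanged. All lengths are now positive.

Next, try every value $C$ for the largest arc cost in an optimal solution. Arcs of cost greater than $C$ get cost $\infty$. Every other arc gets cost
$$c'(e)=\left\lfloor\frac{2n\,c(e)}{\epsilon C}\right\rfloor+1,$$
or cost $1$ if $C=0$. An optimal solution has at most $2n$ arcs, so its new cost is at most $k^*=\lfloor 2n(2n/\epsilon+1)\rfloor$. A solution whose new cost is within a factor $1+\epsilon$ of the new cost of this optimal solution has original cost at most
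$$(1+\epsilon)(\mathrm{OPT}+\epsilon C)\le(1+\epsilon)^2\,\mathrm{OPT}.\tag{2}$$
From now on we write $c$ for $c'$, so every finite cost is a positive integer.

Put $\Lambda=\lfloor\log_{3/2}k^*\rfloor+1$ and $\gamma=\epsilon/(2\Lambda)$. Let $\mu$ be the least positive integer with
$$6\kappa\sqrt{25\kappa\Lambda\mu}\;\ln(1+\mu)\le\gamma\mu .\tag{3}$$
Then $\Lambda=\Theta(\log(n/\epsilon))$ and $\mu=O(\Lambda^5/\epsilon^2)$. We also have $\Lambda\ge\max\{3,\ln n\}$, $\gamma\le1/6$ and $\mu\ge\max\{6,\kappa\}$.

The recursion treats some vertices as already connected, although other recursive calls are responsible for connecting them. To prevent circular dependence, these vertices carry ranks. A *subproblem* $I=(U,R,\sigma,D)$ consists of

- a set $U\subseteq V$ of clients;
- a nonempty set $R\subseteq V$ of *sources*, with ranks $\sigma:R\to\mathbb Z_{\ge0}$;
- a set $D$ of *demands* $(q,t)\in V\times\mathbb Z_{\ge0}$.

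Its *size* is $|D|$. For an arc set $F$, let $S_I(F)$ be the set of vertices reachable from $R$ in $F$, including $R$ itself. Let $\operatorname{rk}_F(v)$ be the least rank of a source from which $v$ is reachable, or $\infty$ if there is none. We call $F$ *valid* if $\operatorname{rk}_F(q)\le t$ for all $(q,t)\in D$. Its service cost is
$$\operatorname{serv}_I(F)=\sum_{w\in U}\varphi_w(\operatorname{dist}(S_I(F),w)).$$
The original instance is the subproblem with $U=V$, $R=\{r\}$, $\sigma(r)=0$ and no demands.

**Lemma 11.** *Let $I$ have size at most $4\Lambda\mu$. Let $F$ be valid for $I$ with $c(F)\le k$, where $1\le k\le k^*$. Then there is a string of $O(\Lambda^2\mu)$ bits from which, given $I$, one can compute in polynomial time an arc set $Y$, subproblems $I_1,I_2,I_3$ and integers $k_1,k_2,k_3\ge0$ with the following properties.*

*(a) The size of each $I_j$ exceeds that of $I$ by at most $4\mu$. Moreover, $k_j\le 2k/3$ and $c(Y)+k_1+k_2+k_3\le(1+\gamma)k$.*

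*(b) There are sets $F_j$, valid for $I_j$, with $c(F_j)\le k_j$ and $\sum_j\operatorname{serv}_{I_j}(F_j)\le\operatorname{serv}_I(F)$.*

*(c) If $F_j'$ is any valid set for $I_j$, for $j=1,2,3$, then $F'=Y\cup F_1'\cup F_2'\cup F_3'$ is valid for $I$, and $\operatorname{serv}_I(F')\le\sum_j\operatorname{serv}_{I_j}(F_j')$.*

*Proof.* Put $S=S_I(F)$ and $s=k/\mu$. Go through the sources in order of increasing rank. From each source not yet reached, grow an out-tree in $F$ over all vertices that are reachable from it and not yet reached. This gives a forest $T\subseteq F$ of out-trees spanning $S$, in which the root above $v$ has rank $\operatorname{rk}_F(v)$. We may replace $F$ by $T$. Define
$$\tau(v)=n\cdot\operatorname{rk}_F(v)+\operatorname{depth}_T(v)\qquad(v\in S).$$
The function $\tau$ increases strictly along the arcs of $T$, and $\tau(v)=n\sigma(v)$ at each root.

*Step 1: Fragments.* Let $A$ be as in Section 5. For a set $K\subseteq S$ containing the roots of $T$, a *$K$-piece* is a component of $T-K$ together with the arcs of $T$ that enter its vertices. The vertex set of the component is its interior.

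For every $a\in A$, choose $z_a\in S$ nearest to $a$, and put these vertices into a set $Z$. Since lengths are positive, $A\cap S\subseteq Z$. Let $K$ consist of $Z$ and the roots.

As long as some $K$-piece costs more than $s$, choose a deepest vertex in it such that the arcs entering its descendants in the piece cost more than $s$. Add this vertex to $Z$ and $K$. The new pieces below it cost at most $s$ each, so the arcs just counted are never counted again. There are therefore fewer than $\mu$ rounds, and $|Z|\le\kappa+\mu\le2\mu$.

The final $K$-pieces are the fragments. Take a sample $\mathcal F_0$ from Lemma 9.

Let $T_0$ be the subforest of $T$ formed by all ancestors of the vertices of $Z$, of the demand vertices, and of the interior vertices of sampled fragments. Call the vertices of $Z$, the demand vertices and the top interior vertices of sampled fragments *seeds*. There are at most $2\mu+4\Lambda\mu+\Lambda\mu\le6\Lambda\mu$ seeds.

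The top vertex of a component of $T_0-A$ is a root of $T$ or a child of a vertex of $A$, and it is an ancestor of a seed. Distinct roots have disjoint sets of descendants, and so do distinct children of one vertex. Hence $T_0-A$ has at most $6(\kappa+1)\Lambda\mu\le12\kappa\Lambda\mu$ components.

*Step 2: The forest $\Phi_0$.* We cover $T_0-A$ by disjoint balls $N_1,\dots,N_m$. Suppose that $N_1,\dots,N_{i-1}$ have been chosen, and put $G_i=G-A-N_1-\dots-N_{i-1}$. Let the center $p_i$ be an uncovered vertex of $T_0-A$ with least $\tau$. Let $\delta(v)$ be the least $c$-cost of a directed path from $p_i$ to $v$ in $G_i$. We take $N_i=\{v:\delta(v)\le\rho_i\}$ for a radius $\rho_i$ chosen as follows.

An *exit* at radius $\rho$ is an arc $(u,v)$ of $T_0$ inside $G_i$ with $\delta(u)\le\rho<\delta(v)$. Define
$$\operatorname{vol}(\rho)=s+\sum_{(u,v)}\min\{c(u,v),\max\{0,\rho-\delta(u)\}\},$$
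where the sum is over the arcs of $T_0$ inside $G_i$. This function is continuous and piecewise linear, with values between $s$ and $s(1+\mu)$. Since $\delta(v)\le\delta(u)+c(u,v)$, its right derivative is at least the number of exits.

Some radius $\rho_i\le2s\ln(1+\mu)$ therefore has at most $\operatorname{vol}(\rho_i)/(2s)$ exits. Otherwise $\ln\operatorname{vol}$ would grow by more than $\ln(1+\mu)$ on this interval. If $c_i$ is the cost of the arcs of $T_0$ with tail in $N_i$, then $\operatorname{vol}(\rho_i)\le s+c_i$. So $N_i$ has at most $1/2+c_i/(2s)$ exits. Rounding $\rho_i$ down to an integer does not change the ball.

If a center is not the top vertex of a component of $T_0-A$, its parent has smaller $\tau$ and was covered earlier. The center is then the head of an exit of an earlier ball. Since $\sum_i c_i\le k$, we get $m\le12\kappa\Lambda\mu+m/2+\mu/2$, and thus $m\le25\kappa\Lambda\mu$. The choice of the centers also gives
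$$\tau(p_i)\le\tau(v)\qquad\text{for all }v\in N_i\cap V(T_0).\tag{4}$$

Let $\Phi_0$ consist of a cheapest path out-tree from $p_i$ on each $N_i$, with ties broken by a fixed rule. It covers the interiors of the sampled fragments. Construct $\Phi$, the vertices $v_1,\dots,v_b$, and the sets $X$ and $X_0$ as in Section 5. Each stem is a directed path of cost at most $2s\ln(1+\mu)$ that starts at a center. By (3),
$$6bs\ln(1+\mu)\le\gamma k\qquad\text{and}\qquad b\le\mu.\tag{5}$$

*Step 3: The subproblems.* The set $P$ of *portals* consists of $Z$ and the first vertices of the stems. Then $P\subseteq V(T_0)$ and $|P|\le3\mu$. Let $Y$ consist of the arcs of the stems and the arcs of $T$ that enter portals.

The new source set is $R'=R\cup P\cup X_0$. The new rank $\sigma'(x)$ is the least of the following values that apply to $x$:

- $n\sigma(x)$, if $x\in R$;
- $\tau(x)$, if $x\in P$;
- $\tau(p)$, if $x$ lies on a stem that starts at $p$.

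The new demands are the pairs $(q,\tau(q))$, where $q$ is a demand vertex of $I$ or the $T$-parent of a portal. All these vertices lie in $T_0$.

Enlarge $K$ so that it consists of the roots of $T$, the portals and $X_0\cap S$. By (4) and the definition of $\sigma'$,
$$\sigma'(v)\le\tau(v)\qquad\text{for all }v\in K\cap V(T_0).\tag{6}$$

Apply Lemma 10 to the $K$-pieces. Let $I_j$ have clients $U\cap V_j$, sources $R'$ with ranks $\sigma'$, and those new demands whose vertex lies in $V_j$. Let $F_j$ consist of the arcs of the shared pieces and of the unshared pieces in $V_j$. Put $k_j=c(F_j)$.

The string lists $A$, the pairs $(p_i,\rho_i)$ in order, the vertices $v_i$, the pivot, the portals with their parents, and $k_1,k_2,k_3$. It also gives $\tau$ at every portal and every new demand vertex, by naming a source of $I$ and a depth. These are $O(\Lambda\mu)$ items of $O(\Lambda)$ bits each, and they determine $Y$ and the $I_j$.

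*Proof of (a).* The number of demands grows by at most $|P|$. The arcs entering portals belong to no piece, and a shared piece is used three times. By Lemma 10 and (5),
$$c(Y)+k_1+k_2+k_3\le k+2bs\ln(1+\mu)+2bs\le(1+\gamma)k.$$
Also $k_j\le k/2+bs\le2k/3$.

*Proof of (b).* The top vertex of every piece has its parent in $K\subseteq R'$. So $S_{I_j}(F_j)$ contains the set $S_j$ of Lemma 10(c). That lemma and the monotonicity of the penalties give the inequality for the service costs.

Let $(q,\tau(q))$ be a demand of $I_j$. If $q\in K$, it is met by (6). Otherwise the piece containing $q$ belongs to $F_j$. Then $q$ is reachable in $F_j$ from its nearest ancestor $v\in K$. This ancestor lies in $T_0$, so (6) gives $\sigma'(v)\le\tau(v)<\tau(q)$. Hence $F_j$ is valid.

*Proof of (c).* Here $\operatorname{rk}$ refers to the sources and ranks of $I$. We show by induction on $\sigma'(x)$ that
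$$\operatorname{rk}_{F'}(x)\le\lfloor\sigma'(x)/n\rfloor\qquad\text{for all }x\in R'.\tag{7}$$
This is clear if $x\in R$ and $\sigma'(x)=n\sigma(x)$. Otherwise $\sigma'(x)=\tau(p)$ for a portal $p$ from which $x$ is reachable in $Y$. If $p$ is a root of $T$, it is a source of $I$ with rank $\tau(p)/n$, and (7) follows.

If $p$ has a parent $u$, then $(u,p)\in Y$, and $(u,\tau(u))$ is a demand of some $I_j$. So $u$ is reachable in $F_j'$ from some $y\in R'$ with $\sigma'(y)\le\tau(u)<\sigma'(x)$. The induction hypothesis for $y$ gives (7) for $x$.

By (7), all of $R'$ is reachable from $R$ in $F'$. Hence $S_I(F')\supseteq S_{I_j}(F'_j)$ for each $j$, which gives the inequality for the service costs.

Finally, let $(q,t)\in D$. The vertex $q$ is reachable in $F'$ from a source of new rank at most $\tau(q)$. By (7),
$$\operatorname{rk}_{F'}(q)\le\lfloor\tau(q)/n\rfloor=\operatorname{rk}_F(q)\le t.$$
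So $F'$ is valid. $\square$

The algorithm tries all strings. The procedure $\mathrm{Solve}(I,k)$ works as follows.

1. If $k=0$, return the empty set if it is valid, and report failure otherwise.
2. Decode every string of the length allowed in Lemma 11. Discard it if it is malformed or violates (a).
3. For each remaining string, call $\mathrm{Solve}(I_j,k_j)$ for $j=1,2,3$. If all three calls succeed, combine their results with $Y$ as in (c). Keep the combination if it is valid for $I$.
4. Return a kept combination of least service cost, or report failure if there is none.

The decomposition of Theorem 6 is used only in the analysis and is never computed.

**Theorem 12.** *For every fixed $h$ and every $0<\epsilon\le1$, generalized BCCMED on $K_h$-minor-free graphs has a deterministic algorithm with performance $(1,1+\epsilon)$. Its running time is $\exp(O_h(\epsilon^{-2}\log^8(n/\epsilon)))$ times a polynomial in the input size.*

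*Proof.* Let $0\le\ell\le\Lambda$. Suppose that $k\le k^*$ and $k<(3/2)^\ell$, and that $I$ has size at most $4(\Lambda-\ell)\mu$. We prove two claims by induction on $\ell$.

- Any set returned by $\mathrm{Solve}(I,k)$ costs at most $(1+\gamma)^\ell k$.
- If $F$ is valid for $I$ and $c(F)\le k$, then $\mathrm{Solve}(I,k)$ returns a valid set with service cost at most $\operatorname{serv}_I(F)$.

Both hold for $k=0$, because costs are positive. This includes the case $\ell=0$. For $k\ge1$, property (a) lets us apply the induction hypothesis to all recursive calls. Every combination then costs at most
$$c(Y)+(1+\gamma)^{\ell-1}(k_1+k_2+k_3)\le(1+\gamma)^\ell k.$$
For the second claim, consider the string that Lemma 11 provides for $F$. By (b) and induction, the three calls succeed, and their service costs add up to at most $\operatorname{serv}_I(F)$. By (c), their combination is valid and has service cost at most this sum.

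Run the procedure on the original instance for every $C$ and every integer $0\le k\le k^*$. Among the results with service cost at most $B$, take one of least original cost. Return an out-tree in it that spans the vertices reachable from $r$.

For the correct $C$, and for $k$ equal to the scaled cost of the optimal solution, the result meets the budget. Its scaled cost is at most $(1+\gamma)^\Lambda k\le(1+\epsilon)k$. By (2), its original cost is at most $(1+\epsilon)^2\mathrm{OPT}$. Replacing $\epsilon$ by $\epsilon/3$ gives the stated performance.

The recursion has depth at most $\Lambda$, and each call makes $\exp(O(\Lambda^2\mu))$ further calls. Ranks have $O(\Lambda\log n)$ bits. The total number of calls is $\exp(O(\Lambda^3\mu))=\exp(O(\Lambda^8/\epsilon^2))$. $\square$

A minor-closed class that omits some graph excludes some $K_h$. Theorems 5(i) and 12 therefore give the following classification.

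**Corollary 13.** *Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. Then BCCMED has a QPAS on a minor-closed class of graphs if and only if it is not the class of all graphs.* $\square$

## 7. Approximation Scheme for Tours

With symmetric costs, a bought path can be used in both directions, so ranks are not needed. We must keep track of degree parities instead.

**Theorem 14.** *Theorem 12 also holds for the tour version, in which costs are symmetric.*

*Proof.* A closed walk through $r$ corresponds to a connected multigraph containing $r$ in which all degrees are even. Fix a spanning tree of this multigraph and delete cycles among the other edges. This shows that some optimal walk has at most $2n$ edges. The normalization and the parameters of Section 6 therefore apply unchanged.

*Subproblems.* A subproblem now consists of a client set $U$, a nonempty family $\mathcal R$ of disjoint nonempty vertex sets called *classes*, a partition $\pi$ of $\mathcal R$, and a set $\Omega\subseteq\mathcal R$. Its size is $|\mathcal R|-1$. Let $R$ be the union of the classes.

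For a multiset $F$ of edges, put $S_I(F)=R\cup V(F)$, and define the service cost as before. Let $F/\mathcal R$ be the multigraph on $S_I(F)$ with each class identified to one node. We call $F$ valid if

1. every component of $F/\mathcal R$ contains a class;
2. classes in the same block of $\pi$ lie in the same component;
3. the nodes of odd degree are exactly those in $\Omega$.

The original instance has the single class $\{r\}$ and $\Omega=\emptyset$. We prove Lemma 11 for these subproblems. Unions become sums of multisets, and the combination in (c) may discard some edges of $Y$. The proof of Theorem 12 then applies, with an Euler tour as the final output.

*Fragments.* Let $F$ be valid with $c(F)\le k$. Put $S=S_I(F)$ and $s=k/\mu$, and take $A$ as in Section 5. Identifying all of $R$ to one vertex makes $F$ connected with even degrees. So $F$ splits into walks with both ends in $R$.

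Go along each walk, and mark an edge whenever it brings the cost since the start or the last mark above $s$. Fewer than $\mu$ edges are marked. Let $Z$ consist of their ends and of a nearest vertex $z_a\in S$ for each $a\in A$. Then $|Z|\le3\mu$ and $A\cap S\subseteq Z$.

Remove the marked edges, and cut the walks at every visit to $R\cup Z$. Each resulting walk costs at most $s$. Call it a *link* if it has one edge. Those with at least two edges are the fragments, with their inner vertices as interiors.

Take a sample from Lemma 9, and choose one interior vertex of each sampled fragment as a center. Let $N$ be the set of vertices within $c$-distance $s$ of the centers in $G-A$. It contains the interiors of the sampled fragments. Let $\Phi_0$ be a cheapest path forest on $N$ rooted at the centers. It has at most $\Lambda\mu$ trees. The construction of Section 5 gives $b$ stems, each of cost at most $s$, and (5) holds.

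Cut the fragments at every visit to $X_0$. This produces pieces and further links. Apply Lemma 10 to the pieces, with $R'=R\cup Z\cup X_0$.

*The new subproblems.* Let $\mathcal R'$ be the finest partition of $R'$ in which every old class and every stem lies within one part. It has at most $|\mathcal R|+4\mu$ classes.

Put the unshared pieces in $V_j$ into $F_j$. Add the links one at a time, each to a currently cheapest $F_j$. A cheapest $F_j$ costs at most $k/3$, and $s\le k/6$, so all three still cost at most $k/2$. Finally, add one copy of every shared piece to $F_1$, and two copies to each of $F_2$ and $F_3$.

Let $I_j$ have clients $U\cap V_j$ and classes $\mathcal R'$. Read off its partition $\pi_j$ from the components of $F_j/\mathcal R'$, and its set $\Omega_j$ from the odd degrees. Since $F_j$ consists of walks with ends in $R'$, it is valid for $I_j$. Put $k_j=c(F_j)$. Let $Y$ consist of the marked edges and two copies of every stem edge.

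By (5), we have $k_j\le k/2+2bs\le2k/3$ and
$$c(Y)+k_1+k_2+k_3\le k+2bs+4bs\le(1+\gamma)k.$$
This proves (a), and Lemma 10(c) gives (b). The string lists $A$, $Z$, the marked edges, the centers, the vertices $v_i$, the pivot, and all $\pi_j$, $\Omega_j$ and $k_j$. It has $O(\Lambda^2\mu)$ bits.

*Combining solutions.* Let $F_j'$ be valid for $I_j$, and put $F''=Y+F_1'+F_2'+F_3'$. The multiset $Y+F_1+F_2+F_3$ differs from $F$ only by pairs of equal edges. Also, $F_j'$ and $F_j$ have the same degree parities once the new classes are identified. So the same is true of $F''$ and $F$.

Now identify only the old classes. The nodes at which $F''$ violates condition 3 lie in new classes, and each new class contains an even number of them. The stem edges connect each new class. Pair up these nodes within each new class, join each pair by a path of stem edges, and take the symmetric difference of the paths. Delete one copy of each of its edges from $F''$. The resulting multiset $F'$ satisfies condition 3 and can be computed in polynomial time.

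At least one copy of every stem edge remains. So each new class is connected by $F'$ when the old classes are identified. Furthermore, $F$ is the sum of marked edges, pieces and links, all with their ends in $R'$. The marked edges are in $F'$. Every piece and link occurs in some $F_j$, and $F'_j$ respects $\pi_j$. Hence any two new classes that are connected in $F/\mathcal R'$ are connected in $F'/\mathcal R'$. This gives condition 2.

Every new class contains an old class or a vertex of $F$, so $F'$ connects it to an old class. Every component of $F_j'/\mathcal R'$ contains a new class, so condition 1 follows. The same argument shows that $R'\subseteq S_I(F')$. Thus $S_I(F')\supseteq S_{I_j}(F_j')$ for each $j$, which completes the proof of (c). $\square$
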